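\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\RQE}{\mathtt{RQE}}

\title{\LARGE \bf
Short Proofs of Bellman Contraction for Risk-Averse
Quantal-Response Equilibria in General-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Risk-averse quantal-response equilibrium (RQE) models players who
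hedge against their opponents and optimize imperfectly. Zhang and
Mazumdar~\cite{ZM25} proved that the associated Bellman operator of a
discounted two-player general-sum Markov game is a contraction when a
strong monotonicity condition holds, the risk penalties are Lipschitz
metrics, and the discount factor is at most an explicit threshold. We
give two short, independent proofs of this theorem. The first applies
the triangle inequality at a midpoint and needs no analysis of
equilibria. It also reveals that the hypotheses, as stated, leave each
player only one action. The second proves a stronger theorem, with a
smaller contraction modulus and no metric hypothesis, which applies
to action sets of every finite size. Convergence of Q-learning to a
stationary RQE follows in this larger setting.
\end{abstract}

\section{INTRODUCTION}
Agents that learn in a shared environment must plan against one
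another over long horizons. In zero-sum Markov games they can do so by
value iteration, because the value of a matrix game moves no more than
its entries do~\cite{Shapley}. In general-sum games this fails: a small
change of payoffs can make a Nash equilibrium, and its value, jump.

Building on quantal response equilibria~\cite{MP} and convex risk
measures~\cite{FS}, Mazumdar, Panaganti and Shi~\cite{MPS} introduced
RQE as a tractable alternative in normal form and finite-horizon games.
Zhang and Mazumdar~\cite{ZM25} treated the discounted infinite-horizon
case. Their main result, Theorem~4.2, states that the RQE Bellman
operator is a contraction. The proof passes to an auxiliary four-player
game, derives uniqueness and Lipschitz continuity of its equilibrium
from KKT conditions and monotonicity, and compares two equilibrium
values through a chain of saddle-point inequalities. Their
sequel~\cite{ZM26} retains the four-player game and the Lipschitz
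estimate. It extends contraction, without risk in the transitions, to
weighted monotonicity and to the KL penalty with a log-barrier.
Lipschitz continuity of RQE is also studied in~\cite{GHMR}.

In this paper we first prove the contraction theorem of~\cite{ZM25}
with none of these steps. Monotonicity makes each risk penalty strictly
convex in its first argument, and a metric cannot have this property on
a segment. Each strategy simplex is therefore a point, and the Bellman
operator is a $\gamma$-contraction for every discount factor
$\gamma<1$. The entire proof consists of Lemma~\ref{lem:midpoint} and
the few lines under Theorem~\ref{thm:original}. The midpoint
computation is familiar from convex metric spaces~\cite{Takahashi}; to
our knowledge its consequence for RQE has not been noted.

Since the theorem is meant for games with real choices, we then give a
second proof that does not rely on this degeneracy. It assumes only
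that the penalties are Lipschitz in their second argument, and it
improves the constant (Proposition~\ref{prop:stage} and
Theorem~\ref{thm:general}). It shares one step with~\cite{ZM25}, the
classical comparison of first-order conditions under strong
monotonicity (see also~\cite{Dafermos}). We carry out that step
directly in the two-player game, with no auxiliary game, multipliers or
separate uniqueness argument. We then replace the saddle-point
inequalities by the observation of Shapley~\cite{Shapley}, developed
in~\cite{LS}, that maxima, minima and expectations are non-expansive.

\section{PRELIMINARIES}
We work in the model of~\cite{ZM25}. Player $i\in\{1,2\}$ has an
opponent $-i$, a finite action set $\sA_i$, a simplex $\Delta_i$ of
mixed strategies, and a payoff matrix
$R_i\in\R^{|\sA_i|\times|\sA_{-i}|}$. We write $\bR=(R_1,R_2)$ and
$n=|\sA_1|+|\sA_2|$. The norm $\|\cdot\|_\infty$ is always the largest
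absolute entry. We repeatedly use the following elementary fact.
\begin{itemize}
\item[(N)] If two functions differ by at most $\delta$ everywhere,
then so do their suprema, their infima, and their expectations under
any one distribution.
\end{itemize}

\subsection{Risk-Averse Quantal Responses}
The cost to player $i$ of playing $x\in\Delta_i$ against
$y\in\Delta_{-i}$ is
\begin{equation}\label{eq:f}
f_i(x,y;R_i)=\epsilon_i\nu_i(x)
-\min_{p\in\Delta_{-i}}\big\{x^TR_ip+D_i(p,y)\big\}.
\end{equation}
The continuous real-valued penalty $D_i$ models risk-aversion. The
regularizer $\nu_i$, with weight $\epsilon_i>0$, models bounded
rationality. It is lower semicontinuous, and strictly convex where it
is finite. It may be $+\infty$ on the boundary of $\Delta_i$, in which
case player $i$ uses only strategies of finite cost.

\begin{definition}[\cite{MPS}]
A pair $\pi\in\Delta_1\times\Delta_2$ is an RQE of $\bR$ if $\pi_i$
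minimizes $f_i(\cdot,\pi_{-i};R_i)$ for $i=1,2$. If there is exactly
one such pair, we set
\begin{equation}\label{eq:value}
\RQE_i(\bR)=\min_{x\in\Delta_i}f_i(x,\pi_{-i};R_i).
\end{equation}
\end{definition}

\subsection{Discounted Markov Games}
A Markov game has a finite state space $\sS$, joint actions
$\ba\in\sA=\sA_1\times\sA_2$, rewards $r_i(s,\ba)$, a transition kernel
$P$, and a discount factor $\gamma\in[0,1)$. For $V:\sS\to\R$, define
\begin{align*}
&(B_iV)(s,\ba)=r_i(s,\ba)\\
&\quad+\gamma\inf_{\widetilde P\in\Delta_\sS}
\Big\{\E_{s'\sim\widetilde P}V(s')
+D_i^{\mathrm{env}}\big(\widetilde P,P(\cdot|s,\ba)\big)\Big\}.
\end{align*}
The environment penalty $D_i^{\mathrm{env}}$ is arbitrary, provided
that this infimum is finite. The map $B_i$ preserves the pointwise
order, and (N) gives
\begin{equation}\label{eq:B}
\|B_iV-B_iV'\|_\infty\le\gamma\|V-V'\|_\infty.
\end{equation}

A stationary policy pair $\pi$ consists of maps
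$\pi_i:\sS\to\Delta_i$. Its value and $Q$ functions are defined by
\begin{equation}\label{eq:evaluation}
\begin{aligned}
V_i^\pi(s)&=-f_i\big(\pi_i(s),\pi_{-i}(s);Q_i^\pi(s,\cdot)\big),\\
Q_i^\pi&=B_iV_i^\pi,
\end{aligned}
\end{equation}
where $Q_i^\pi(s,\cdot)$ is read as a payoff matrix. Substituting the
first line into the second gives a fixed-point equation
$Q_i^\pi=H_i^\pi Q_i^\pi$. The map $H_i^\pi$ preserves order and is a
$\gamma$-contraction by (N) and \eqref{eq:B}, so
\eqref{eq:evaluation} has exactly one solution.

\begin{definition}[\cite{ZM25}]
A policy pair $\pi^*$ is a stationary Markov RQE if
$V_i^{(\pi_i,\pi_{-i}^*)}\le V_i^{\pi^*}$ pointwise, for each player
$i$ and each stationary policy $\pi_i$.
\end{definition}

\section{CONSEQUENCES OF MONOTONICITY IN NORMAL FORM GAMES}
The strong monotonicity condition of \cite[Eq.~(17)]{ZM25} requires
that, for some $\alpha>0$ and for $i=1,2$,
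\begin{equation}\label{eq:M}
\begin{bmatrix}
\epsilon_{-i}\nabla^2\nu_{-i}(y)&\frac12\nabla^2_{py}D_i(p,y)^T\\[2pt]
\frac12\nabla^2_{py}D_i(p,y)&\nabla^2_pD_i(p,y)
\end{bmatrix}\succeq\alpha I
\end{equation}
for all $p,y\in\Delta_{-i}$, the maps $\nabla\nu_{-i}$ and
$\nabla_pD_i$ being differentiable there.

We also admit steep regularizers such as negative entropy and the
log-barrier, which at each boundary point are $+\infty$ or have slope
$-\infty$ towards the interior. When $\nu_{-i}$ is steep, we require
\eqref{eq:M} only for $y$ in the relative interior. All best responses
of player $-i$ then lie there, because the minimum in \eqref{eq:f} is
Lipschitz in $x$.

The two subsections below are independent of each other.

\subsection{Metric Penalties}
\begin{lemma}\label{lem:midpoint}
If \eqref{eq:M} holds and $D_i$ is a metric on $\Delta_{-i}$, then
$|\sA_{-i}|=1$.
\end{lemma}
\begin{proof}
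Otherwise, take distinct points $x,y$ in the relative interior of
$\Delta_{-i}$, with midpoint $m$. By the lower right block of
\eqref{eq:M}, the functions $D_i(\cdot,x)$ and $D_i(\cdot,y)$ are
strictly convex. They vanish at $x$ and $y$ respectively, so
\begin{align*}
D_i(x,y)&\le D_i(m,x)+D_i(m,y)\\
&<\tfrac12D_i(y,x)+\tfrac12D_i(x,y)=D_i(x,y),
\end{align*}
a contradiction.
\end{proof}

The obstruction is not a matter of smoothness on the diagonal $p=y$.
Since $D_i$ is continuous, the proof needs \eqref{eq:M} only off the
diagonal, and only in directions tangent to the simplex. It also
applies if strong monotonicity is formulated with subgradients, or with
weights as in~\cite{ZM26}, since either formulation makes $D_i$
strongly convex in $p$. That strong convexity is necessary was already
observed in \cite[Proposition~3.5]{ZM25}.

\subsection{General Penalties}
The next statement sharpens the constant in the RQE bound of
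\cite[Theorem~3.3]{ZM25}. We use two classical facts. By Brouwer's
theorem, a continuous self-map of a nonempty compact convex subset of
$\R^d$ has a fixed point. By Danskin's theorem~\cite{Danskin}, if $g$
is continuous and strictly convex on a simplex, then
$w\mapsto\min_p\{w^Tp+g(p)\}$ is differentiable, and its gradient is
the minimizer.

\begin{proposition}\label{prop:stage}
If \eqref{eq:M} holds, then every payoff pair has exactly one RQE, and
the RQEs $\pi,\pi'$ of $\bR,\bR'$ satisfy
\[
\|\pi-\pi'\|_2\le\frac{\sqrt{2n}}{\alpha}\,\|\bR-\bR'\|_\infty.
\]
\end{proposition}
\begin{proof}
The cost $f_i$ is the sum of $\epsilon_i\nu_i(x)$ and a jointly
continuous function that is convex in $x$. Its minimizer is therefore
unique and, by compactness, continuous in $y$. Brouwer's theorem gives
an RQE.

Let $\pi,\pi'$ be any RQEs of $\bR,\bR'$, and let $p_i,p_i'$ be the
corresponding minimizers in \eqref{eq:f}. Put $u_i=\pi_i-\pi_i'$,
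$v_i=p_i-p_i'$ and $h=(u_1,u_2,v_1,v_2)\in\R^{2n}$. Along the segment
$(\pi^t,p^t)=(\pi',p')+th$, $0\le t\le1$, consider
\[
\varphi(t)=\sum_i\Big(\epsilon_iu_i^T\nabla\nu_i(\pi_i^t)
+v_i^T\nabla_pD_i(p_i^t,\pi_{-i}^t)\Big).
\]
Its derivative is the sum over $i$ of the quadratic forms in
\eqref{eq:M}, evaluated at $(u_{-i},v_i)$. Hence
$\dot\varphi\ge\alpha\|h\|_2^2$.

By Danskin's theorem, $f_i(\cdot,\pi_{-i};R_i)$ has gradient
$\epsilon_i\nabla\nu_i(\pi_i)-R_ip_i$ at $\pi_i$. The objective
minimized by $p_i$ has gradient $\nabla_pD_i(p_i,\pi_{-i})+R_i^T\pi_i$
at $p_i$. Optimality in the feasible directions $-u_i,-v_i$, and
likewise in the directions $u_i,v_i$ at the primed point, gives
\begin{align*}
\varphi(1)&\le\textstyle\sum_i\big(u_i^TR_ip_i-\pi_i^TR_iv_i\big),\\
\varphi(0)&\ge\textstyle\sum_i\big(u_i^TR_i'p_i'-(\pi_i')^TR_i'v_i\big)\\
&=\textstyle\sum_i\big(u_i^TR_i'p_i-\pi_i^TR_i'v_i\big),
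\end{align*}
where the last step adds and subtracts $u_i^TR_i'v_i$. Since $p_i$ and
$\pi_i$ are probability vectors, the entries of $(R_i-R_i')p_i$ and
$\pi_i^T(R_i-R_i')$ have absolute value at most
$\delta=\|\bR-\bR'\|_\infty$. Therefore
\begin{equation}\label{eq:key}
\alpha\|h\|_2^2\le\varphi(1)-\varphi(0)
\le\delta\|h\|_1\le\delta\sqrt{2n}\,\|h\|_2.
\end{equation}
This proves the bound, and the case $\delta=0$ gives uniqueness.
\end{proof}

\section{CONTRACTION AND Q-LEARNING IN DISCOUNTED MARKOV GAMES}
We now turn to the operator that solves the stage game at each state
and backs up its value.

\begin{definition}[\cite{ZM25}]
For $\bQ=(Q_1,Q_2)$ with $Q_i:\sS\times\sA\to\R$, the risk-averse
quantal-response Bellman operator is given by
\[
(\sT\bQ)_i=B_iV_i^{\bQ},\qquad
V_i^{\bQ}(s)=-\RQE_i\big(\bQ(s,\cdot)\big).
\]
\end{definition}

As in~\cite{ZM25}, an $L$-Lipschitz metric satisfies
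$D_i(y,y')\le L\|y-y'\|_2$. Here is the main theorem of that paper,
with our first proof.

\begin{theorem}[\cite{ZM25}, Theorem 4.2]\label{thm:original}
Suppose that \eqref{eq:M} holds, that $D_1,D_2$ are $L$-Lipschitz
metrics, and that
\begin{equation}\label{eq:threshold}
\gamma\le
\frac{\alpha}{\alpha+2L\big(\sqrt{|\sA_1|}+\sqrt{|\sA_2|}\big)}.
\end{equation}
Then $\sT$ is a contraction for $\|\cdot\|_\infty$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:midpoint}, each player has one action. The only
strategy pair is thus the unique RQE of every stage game, and
$V_i^{\bQ}(s)=Q_i(s,\ba)-\epsilon_i\nu_i(1)$ for the only joint action
$\ba$. By \eqref{eq:B}, $\sT$ is a contraction with modulus
$\gamma<1$.
\end{proof}

This proof uses neither $L$ nor \eqref{eq:threshold}, and it also
settles the metric case (i) of \cite[Proposition~4.2]{ZM26}. It shows
that a hypothesis must be weakened before the theorem can apply to
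larger games. We keep only the following consequence of being an
$L$-Lipschitz metric: for all $p,y,y'\in\Delta_{-i}$ and $i=1,2$,
\begin{equation}\label{eq:L}
|D_i(p,y)-D_i(p,y')|\le L\|y-y'\|_2.
\end{equation}
The next result therefore contains Theorem~\ref{thm:original}. Its
proof does not use Lemma~\ref{lem:midpoint}.

\begin{theorem}\label{thm:general}
If \eqref{eq:M} and \eqref{eq:L} hold, then $\sT$ is well defined and
$\|\sT\bQ-\sT\bQ'\|_\infty\le\kappa\|\bQ-\bQ'\|_\infty$ for all
$\bQ,\bQ'$, where
\[
\kappa=\gamma\big(1+L\sqrt{2n}/\alpha\big).
\]
Moreover, \eqref{eq:threshold} implies $\kappa<1$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:stage}, each $\bR$ has a unique RQE $\pi$, so
$\sT$ is well defined. By \eqref{eq:f} and \eqref{eq:value},
$-\RQE_i(\bR)$ equals
\[
\max_x\min_p\big\{x^TR_ip+D_i(p,\pi_{-i})-\epsilon_i\nu_i(x)\big\}.
\]
Replacing $\bR$ by $\bR'$, with RQE $\pi'$, changes the expression in
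braces by at most $\|\bR-\bR'\|_\infty+L\|\pi-\pi'\|_2$, uniformly in
$x$ and $p$. By (N) and Proposition~\ref{prop:stage}, $\RQE_i$ is
$(1+L\sqrt{2n}/\alpha)$-Lipschitz. Applying this at each state and
using \eqref{eq:B} gives the bound.

Finally, $\sqrt{2n}<2(\sqrt{|\sA_1|}+\sqrt{|\sA_2|})$, so
\eqref{eq:threshold} gives $\kappa<1$ when $\gamma L>0$. Otherwise
$\kappa=\gamma<1$.
\end{proof}

The contraction is thus strict even when $L>0$ and equality holds in
\eqref{eq:threshold}, where the estimate in~\cite{ZM25} gives modulus
one.

The hypotheses of Theorem~\ref{thm:general} can be met for any action
sets. Take $D_i(p,y)=\frac c2\|p-y\|_2^2$, let $\nu_i$ be negative
entropy, and let $\epsilon_i=\epsilon\ge c>0$. Since
$\nabla^2\nu_i\succeq I$, the quadratic form in \eqref{eq:M} at $(u,v)$
is at least
\[
\epsilon\|u\|_2^2-c\,u^Tv+c\|v\|_2^2
\ge\tfrac\epsilon2\|u\|_2^2+\tfrac c2\|v\|_2^2.
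\]
We may therefore take $\alpha=c/2$ and $L=\sqrt2\,c$, which gives
$\kappa=\gamma(1+4\sqrt n)$. Keeping the coefficient $\epsilon/2$ and
using \eqref{eq:key} gives more:
\[
\tfrac\epsilon2\|\pi-\pi'\|_2^2\le\varphi(1)-\varphi(0)
\le4n\delta^2/c.
\]
With this bound, the proof of Theorem~\ref{thm:general} yields the
modulus $\gamma(1+4\sqrt{nc/\epsilon})$. In this example every
$\gamma<1$ is covered once $\epsilon/c$ is large enough.

For completeness we derive the two consequences drawn in
\cite[Proposition~4.3 and Corollary~4.4]{ZM25}. Both arguments are
standard in dynamic programming; for the first, see also
\cite[Proposition~2.6]{ZM26}.

\begin{proposition}\label{prop:fixed}
Assume \eqref{eq:M}. Let $\sT\bQ^*=\bQ^*$, and let $\pi^*(s)$ be the
RQE of $\bQ^*(s,\cdot)$ for each $s$. Then $\pi^*$ is a stationary
Markov RQE.
\end{proposition}
\begin{proof}
We have $H_i^{\pi^*}Q_i^*=(\sT\bQ^*)_i=Q_i^*$, so
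$Q_i^{\pi^*}=Q_i^*$. Let $\sigma=(\pi_i,\pi_{-i}^*)$ be a deviation.
Since $\pi_i^*(s)$ is a best response in each stage game,
$H_i^\sigma Q_i^*\le Q_i^*$. Iterating the order-preserving contraction
$H_i^\sigma$ gives $Q_i^\sigma\le Q_i^*$. Hence, for every $s$,
\[
V_i^\sigma(s)\le-f_i\big(\pi_i(s),\pi_{-i}^*(s);Q_i^*(s,\cdot)\big)
\le V_i^{\pi^*}(s),
\]
as required.
\end{proof}

\begin{corollary}
Assume \eqref{eq:M}, \eqref{eq:L} and $\kappa<1$. Let $\eta_t\ge0$
satisfy $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. From any
$\bQ_0$, the iterates
\[
\bQ_{t+1}=(1-\eta_t)\bQ_t+\eta_t\sT\bQ_t
\]
converge to the unique fixed point $\bQ^*$ of $\sT$, and their stage
RQEs converge to a stationary Markov RQE.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:general} and Banach's fixed point theorem give
$\bQ^*$. For all large $t$ we have $\eta_t\le1$, and then
\[
\|\bQ_{t+1}-\bQ^*\|_\infty
\le\big(1-(1-\kappa)\eta_t\big)\|\bQ_t-\bQ^*\|_\infty.
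\]
The product of these factors tends to zero because
$\sum_t\eta_t=\infty$. Propositions~\ref{prop:stage}
and~\ref{prop:fixed} give the claim about policies.
\end{proof}

\section{CONCLUSIONS}
The contraction theorem of~\cite{ZM25} follows from one midpoint
inequality, which also shows that its hypotheses confine it to games
with one action per player. Its conclusion remains true for all finite
action sets, with a better constant, when the metric hypothesis is
weakened to \eqref{eq:L}. That proof takes one comparison of
first-order conditions and the non-expansiveness of a max-min. The KL
penalty does not satisfy \eqref{eq:L}, so the KL case of
\cite[Proposition~4.2]{ZM26} is not covered here; nor is it affected by
Lemma~\ref{lem:midpoint}. It would be interesting to find the best
contraction modulus under \eqref{eq:M} and \eqref{eq:L}.

\end{document}
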